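\documentclass[a4paper,runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[capitalise]{cleveref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{N}}
\newcommand{\close}[1]{#1{\downarrow}}
\newcommand{\maxac}[1]{\lceil #1 \rceil}
\newcommand{\bwd}{\mathrm{bwd}}
\newcommand{\cpre}{\mathrm{CPre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\Split}{\mathrm{Split}}
\newcommand{\Chk}{\mathrm{Check}}

\title{Downset-Based Realizability for B\"uchi Automata: Factorial Counters and a Lower Bound for Every Data Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Downset-Based Realizability for B\"uchi Automata}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Downset-based synthesis tools take a $k$-state B\"uchi automaton for the forbidden behaviors, fix a bound $K$ on the number of visits to B\"uchi states, and compute the downset of winning counter vectors. We determine how large $K$ has to be and what the computation then costs in the worst case. For every realizable automaton, $K=(8k)^k$ suffices. Up to a factor $2^{O(k)}$, this is the square root of the previous bound and it is optimal. There are automata whose final antichain has $k^{(1-o(1))k^2}$ elements for every sufficient $K$. Moreover, no data structure avoids a blow-up of this kind. Without any complexity assumption, we prove that deciding whether a given $K$ suffices takes deterministic time $2^{\Omega(k^2\log k)}$ for infinitely many $k$, and that so does building and querying any representation of the winning downset. Realizability itself can be decided in time $2^{O(k\log k)}$ by determinization, so the bounded problem is superpolynomially harder than the problem it replaces. Our hard instances are B\"uchi automata over $O(\log k)$ propositions; we do not show that they arise from temporal formulas.

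\keywords{Antichain algorithms \and Reactive synthesis \and Lower bounds}
\end{abstract}

\section{Introduction}

The classical way to synthesize a reactive system is to translate its specification into a B\"uchi automaton, determinize the automaton, and solve a game. Determinization~\cite{safra,piterman} is hard to implement efficiently, and this has motivated \emph{Safraless} procedures that do without it~\cite{kv,sf,fjr}. A common one asks that every run of an automaton for the forbidden behaviors visit B\"uchi states at most $K$ times, where the original requirement was finitely many times. The result is a safety game on vectors with one counter for each of the $k$ states. Its winning region is a downset, which Filiot, Jin, and Raskin~\cite{fjr} compute by a fixed-point iteration on antichains. If the game is lost, one tries a larger $K$.

Much effort has gone into the data structure that holds these sets. Ehlers~\cite{ehlers} solves the bounded game with binary decision diagrams, and Acacia-Bonsai~\cite{bonsai} offers several implementations of downsets. Cadilhac, Fl\"ugel, P\'erez, and Rao~\cite{source} analyze lists, sharing trees, and $k$-d trees when the dimension is part of the input. Their bounds favor $k$-d trees once antichains have $2^{k\log k}$ elements, while the antichains in their benchmarks are far smaller. Their study leaves two questions about the application open. How large can the vectors and the antichains be, as a function of the dimension? And when they are large, can some other data structure keep the computation efficient?

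The first question starts with the bound $K$. The known completeness proofs take a controller obtained by determinization and multiply its size by $k$~\cite{kv,sf,fjr}. This gives $K\le k^{(2+o(1))k}$. A better determinization will not improve on it, because the construction of parity automata with about $k!^2$ states is optimal~\cite{schewe,sv}. On the other side, Kupferman and Piterman~\cite{kp} proved superexponential lower bounds on the length of the words, and on the width of the transducers, that witness nonemptiness of universal co-B\"uchi automata. These bound the size of a solution and not $K$ itself.

For the second question, the natural yardstick is determinization. Together with the parity-game algorithm of Calude et al.~\cite{calude}, it decides realizability in time $2^{O(k\log k)}$. The downset-based algorithm, run with a complete bound, works in a box of $2^{\Theta(k^2\log k)}$ vectors. One could hope that antichains, sharing, or a data structure yet to be found would close this gap. We are not aware of an earlier result that excludes this. The closest in spirit is due to Weinert and Zimmermann~\cite{wz}: in parity games with costs, meeting a given bound is PSPACE-complete and requires exponential memory, although winning is in $\mathrm{NP}\cap\mathrm{coNP}$. As a separation of running times, that result is conditional.

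\paragraph{Our contributions.}
We answer both questions for the worst case over B\"uchi automata with $k$ states.
\begin{enumerate}
\item The bound $K=(8k)^k$ is always sufficient (\cref{thm:upper}), and $k!\,2^{-O(\log^2k)}$ is sometimes necessary (\cref{thm:lower}). The completeness threshold is thus $k^{(1+o(1))k}$. The same holds for the ranks of Kupferman and Vardi when the specification is a word automaton (\cref{cor:ranks}).
\item For some automata and every sufficient $K$, both the final antichain and the number of iterations reach $k^{(1-o(1))k^2}$ (\cref{thm:lists}). For $K\le(8k)^k$ the exponent is optimal. Sharing trees may need $2^{\Omega(k^2\log k)}$ nodes under every order of the coordinates, and controllers that meet the least sufficient bound may need as many states (\cref{thm:sharing}).
\item There is $\varepsilon>0$ such that no deterministic algorithm solves the bounded game in time $O(2^{\varepsilon k^2\log k})$ (\cref{thm:time}). Hence no representation of the winning downset can be both built and queried within that time (\cref{cor:any}). These statements are unconditional.
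\end{enumerate}

Our upper bound uses the trees of Safra, Piterman, and Schewe~\cite{safra,piterman,schewe}. It reads a progress measure~\cite{jurdzinski} off the winning downset by lexicographic minimization, much as strategies for parity games are obtained from counter vectors~\cite{bjw,source}. The new step is to show that a single run cannot exploit most of the memory of the resulting strategy. The factorial lower bound rests on the fact that the runs of an automaton can hide an ordering of its states. This phenomenon also underlies~\cite{kp}, and we claim little novelty for \cref{thm:lower} on its own. What the later results need, and what we believe is new, is a version of it that works as an exact and reusable subroutine.

\section{Preliminaries}

Vectors are ordered componentwise. For a finite set $S$ of vectors, $\close{S}$ is its downward closure and $\maxac{S}$ its antichain of maximal elements. A \emph{downset} is a set with $S=\close{S}$. We write $\chi_B$ for the indicator function of a set $B$.

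Let $\A=(Q,q_0,\delta,B)$ be a nondeterministic B\"uchi automaton with $k=|Q|$ states whose letters are the valuations of input propositions $I$ and output propositions $O$. In each round of the associated game, \emph{Adam} picks $i\in2^I$ and then \emph{Eve} picks $o\in2^O$, which produces the letter $i\cup o$. As in~\cite{bonsai}, the output player Eve wants the resulting word to be rejected. If she can ensure this, $\A$ is \emph{realizable}. A \emph{controller} is a Mealy machine that implements a strategy of Eve.

\begin{definition}[Sufficient bound]
The \emph{cost} of a finite run is the number of its transitions that enter $B$. A number $K\in\N$ is \emph{sufficient} for $\A$ if Eve has a strategy under which all finite runs from $q_0$ have cost at most $K$. We write $\kappa(\A)$ for the least sufficient bound.
\end{definition}

\noindent
An automaton is realizable if and only if it has a sufficient bound~\cite{sf,fjr}. \emph{Bounded realizability} is the problem of deciding, given $\A$ and $K$, whether $K$ is sufficient. It is the problem called BackwardRealizability in~\cite{bonsai}.

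\begin{definition}[Budget]
A \emph{budget} is a map $s\colon Q\to\N\cup\{\infty\}$. It is \emph{winning} if Eve has a strategy under which, for every $p\in Q$, all finite runs from $p$ have cost at most $s_p$.
\end{definition}

\noindent
The winning budgets form an upward-closed set. The bound $K$ is sufficient exactly when the \emph{initial budget}, which is $K$ on $q_0$ and $\infty$ elsewhere, is winning. Reading a letter $x$ turns $s$ into
\[
\post(s,x)_q=\min\{s_p\mid(p,x,q)\in\delta\}-\chi_B(q),\qquad\text{where }\min\emptyset=\infty.
\]
A budget is winning if and only if Eve can keep its iterates under $\post$ nonnegative forever. In particular, if $s$ is winning, then for every $i$ there is an $o$ such that $\post(s,i\cup o)$ is a winning budget.

\paragraph{The downset-based algorithm.}
The algorithm of~\cite{fjr,bonsai,source} works with downsets of the box $\{-1,\dots,K\}^Q$. Let $\bwd(\vec v,x)_p$ be the minimum of $v_q-\chi_B(q)$ over all $(p,x,q)\in\delta$, truncated to $[-1,K]$, and let
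\[
\cpre_i(S)=S\cap\bigcup_{o\in2^O}\close{\bwd(S,i\cup o)}.
\]
Starting from the whole box, the operators $\cpre_i$ are applied in any order until none of them changes the set. We call the result $D_K$.

We identify a vector $\vec v$ with the budget $s$ given by $s_p=K-v_p$ if $v_p\ge0$ and $s_p=\infty$ otherwise. This identification reverses the order. If $\vec v$ and $\vec v'$ correspond to $s$ and $s'$, then $\vec v\le\bwd(\vec v',x)$ is equivalent to $s'\le\post(s,x)$. So $\cpre_i(S)$ consists of the $s\in S$ with $\post(s,i\cup o)\in S$ for some $o$. Induction on the number of applications gives the following.

\begin{proposition}[cf.~\cite{fjr}]\label{pro:fix}
The set $D_K$ consists of the winning budgets whose finite entries are at most $K$. If Eve can keep a budget of the box nonnegative for $t$ rounds, then it is still present after any $t$ applications of the operators.
\end{proposition}

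\noindent
A \emph{certificate} for $K$ is a downset that contains the initial budget and is fixed by every $\cpre_i$. All certificates are subsets of $D_K$.

\paragraph{Algorithm analysis.}
Automata are given by their transition tables and numbers are written in binary. Running times refer to deterministic multitape Turing machines. Since we determine their exponents only up to constant factors, the results carry over to all polynomially related models, such as random-access machines with unit-cost addition and comparison.

\section{A tree-based upper bound on the counters}

Fix a realizable automaton $\A$. We know that some bound is sufficient, and we use nothing about its size. From the winning budgets we extract a strategy whose memory is a Safra tree, and we then bound the cost of a run under it.

\subsection{Growing ranked trees}

We recall Safra's trees, with nodes numbered by age as in~\cite{piterman,schewe}.

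\begin{definition}[Ranked tree]
A \emph{ranked tree} is a tree on nodes $1,\dots,r$ in which $1$ is the root and every other node has a larger number than its parent. Each node $j$ has a nonempty label $G_j\subseteq Q$. The labels of the children of $j$ are pairwise disjoint, and their union $C_j$ is a proper subset of $G_j$.
\end{definition}

\noindent
Nodes with smaller numbers are \emph{older}. The nonempty sets $G_j\setminus C_j$ partition $G_1$, so $r\le k$. Let $\delta(G,x)$ be the set of $x$-successors of states in $G$. On a letter $x$ with $\delta(G_1,x)\ne\emptyset$, a ranked tree is updated to a new ranked tree as follows.
\begin{enumerate}
\item Replace every label $G_j$ by $\delta(G_j,x)$. Give every node $j$ a new child, numbered $r+j$, with label $\delta(G_j,x)\cap B$.
\item For every state $q$ in the root label, walk down from the root, always moving to the oldest child whose label contains $q$, for as long as there is one. Erase $q$ from all labels off this path. Then delete the nodes with empty labels.
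\item Call a node \emph{full} if its label is the union of the labels of its children. Delete all proper descendants of full nodes.
\item Renumber the remaining nodes consecutively, preserving their order.
\end{enumerate}
A node \emph{survives} if it is not deleted, and it \emph{flashes} if it is full and survives. If a surviving node does not flash, then all of its children that are left after step~2 survive. If the nodes $1,\dots,j$ all survive, they keep their numbers and parents.

The \emph{history tree} of a ranked tree is obtained by forgetting the numbers while keeping the labels and the order among siblings. It is determined by an ordered tree with at most $k$ nodes and by the deepest node, if any, that contains each state. There are at most $4^{r-1}$ ordered trees with $r$ nodes. Thus the number $h(k)$ of history trees satisfies
\begin{equation}\label{eq:hist}
h(k)\le\tfrac13\,4^k(k+1)^k\le(4k)^k.
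\end{equation}

\subsection{A strategy from the winning budgets}

For a ranked tree $\tau$, a node $j$, and a budget $s$ that is finite on $G_1$, put
\[
\val_j(\tau,s)=\max_{q\in G_j}\bigl(s_q+\chi_{C_j}(q)\bigr).
\]
Call $\tau$ \emph{good} if some winning budget is finite on $G_1$. For a good tree, let $\mu(\tau)\in\N^r$ be the lexicographically least value of $(\val_1(\tau,s),\dots,\val_r(\tau,s))$ over all such budgets $s$. Write $\mu_{\le j}(\tau)$ for its first $j$ entries. These are the lexicographic minimum of the first $j$ values over the same set of budgets. Hence:
\begin{equation}\label{eq:prefix}
\mu_{\le j}(\tau)\text{ depends only on }(G_1,C_1),\dots,(G_j,C_j).
\end{equation}

Eve starts with the one-node tree labeled $\{q_0\}$, which is good. When her tree is $\tau$, she takes a winning budget $s$ that attains $\mu(\tau)$. She answers Adam's move $i$ by an $o$ such that $s'=\post(s,i\cup o)$ is winning, and she updates $\tau$ on the letter $i\cup o$ to a tree $\tau'$. The budget $s'$ is finite on the root label of $\tau'$, so $\tau'$ is good. If the root label has no successors, then no run is left and she continues arbitrarily.

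\begin{lemma}\label{lem:measure}
If the nodes $1,\dots,j$ survive such an update, then $\mu_{\le j}(\tau')\le\mu_{\le j}(\tau)$ lexicographically. The inequality is strict if one of these nodes flashes.
\end{lemma}
\begin{proof}
Let $l\le j$ and $w=\val_l(\tau,s)$. Every state $q$ in the new label of $l$ has a predecessor in $G_l$, so $s'_q\le w$. Suppose that $q$ is in a child of $l$ after step~2. If the child is an old one, then $q$ has a predecessor $p\in C_l$, and $s'_q\le s_p\le w-1$. If it is the new one, then $q\in B$, and again $s'_q\le w-1$. It follows that $\val_l(\tau',s')\le w$. If $l$ flashes, then all its states were in children after step~2 and it has no children in $\tau'$, so $\val_l(\tau',s')\le w-1$. The lemma follows because $s'$ is one of the budgets over which $\mu(\tau')$ is minimized.\qed
\end{proof}

\subsection{The cost of a run}

The usual argument would now bound the cost of a run by $k$ times the number of ranked trees, which is $k^{(2+o(1))k}$. We show that the number of history trees is what matters.

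Fix a play of Eve's strategy, with trees $\tau_0,\tau_1,\dots$, and a finite run $q_0q_1\dots$ on it. At time $t$, the nodes whose labels contain $q_t$ form a path $1=j_1<j_2<\dots<j_d$. Let $J_t=\{j_1,\dots,j_d\}$ and
\[
\key_t=\bigl(j_1,\ \mu_{\le j_1}(\tau_t),\ j_2,\ \mu_{\le j_2}(\tau_t),\ \dots,\ j_d,\ \mu_{\le j_d}(\tau_t),\ \infty\bigr).
\]
Keys are compared lexicographically. This is well defined, since two tuples are compared only when the entries before them, and so their lengths, are equal.

\begin{lemma}\label{lem:key}
We have $\key_{t+1}\le\key_t$, and the inequality is strict if $q_{t+1}\in B$. If the two keys agree up to and including the entry $j_a$, then the nodes $1,\dots,j_a$ of $\tau_t$ survive.
\end{lemma}
\begin{proof}
Call an index $a\le d$ \emph{intact} if the nodes $1,\dots,j_a$ survive, node $j_a$ of $\tau_{t+1}$ contains $q_{t+1}$, and the keys agree up to and including $j_a$. The index $1$ is intact. Let $a$ be largest such that $1,\dots,a$ are all intact.

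By \cref{lem:measure}, $\mu_{\le j_a}(\tau_{t+1})\le\mu_{\le j_a}(\tau_t)$. If this is strict, then the keys first differ here and all claims hold. Otherwise $j_a$ does not flash, so its children that are left after step~2 survive.

Suppose that $a<d$. After step~1, the child $j_{a+1}$ contains $q_{t+1}$. Step~2 therefore leaves $q_{t+1}$ in a child $c\le j_{a+1}$ of $j_a$. The next entry of $\key_{t+1}$ is the new number of $c$, which is at most $c$. It equals $j_{a+1}$ only if $c=j_{a+1}$ and the nodes $1,\dots,j_{a+1}$ all survive, and then $a+1$ would be intact. So the keys first differ at this entry, and $\key_{t+1}<\key_t$.

Suppose that $a=d$. The next entry of $\key_t$ is $\infty$, so $\key_{t+1}\le\key_t$. If $q_{t+1}\in B$, then the new child of $j_d$ contains $q_{t+1}$ after step~1. Hence some child of $j_d$ contains it in $\tau_{t+1}$, and the next entry of $\key_{t+1}$ is finite.\qed
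\end{proof}

\begin{lemma}\label{lem:count}
If $t<t'$, $J_t=J_{t'}$, and $\tau_t$ and $\tau_{t'}$ have the same history tree, then $\key_t=\key_{t'}$.
\end{lemma}
\begin{proof}
Both keys have the same entries $j_1,\dots,j_d$. Assume that they agree up to and including $j_a$. We show that the following entries agree too.

The keys do not increase, so all keys between times $t$ and $t'$ share this prefix. By \cref{lem:key}, the nodes $1,\dots,j_a$ survive every update in between. They therefore have the same parents in $\tau_t$ and $\tau_{t'}$.

The \emph{address} of a node is the sequence of positions among siblings along its path from the root. For a node $l\le j_a$, every node on this path and every older sibling of such a node has a number at most $l$. So $l$ has the same address in both trees. The history trees are equal, so $G_l$ and $C_l$ are also the same in both. By~\eqref{eq:prefix}, $\mu_{\le j_a}(\tau_t)=\mu_{\le j_a}(\tau_{t'})$.\qed
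\end{proof}

There are at most $2^{k-1}$ possible sets $J_t$. By \cref{lem:count}, the run sees at most $2^{k-1}h(k)$ different keys. By \cref{lem:key}, its cost is smaller than that number. Together with~\eqref{eq:hist}, this proves our first result.

\begin{theorem}\label{thm:upper}
Every realizable B\"uchi automaton $\A$ with $k$ states satisfies $\kappa(\A)<2^{k-1}h(k)\le(8k)^k$.
\end{theorem}

\section{A game-based lower bound on the counters}

All our hard automata come from games in which the entries of a budget are treated as registers.

\subsection{Register games}

\begin{definition}[Register game]
A \emph{register game} consists of a finite set $R$ of registers and a finite graph with an initial vertex. Each vertex belongs to Eve or to Adam and has one or two outgoing edges, between which its owner chooses. Each edge carries either a \emph{copy}, that is, a simultaneous assignment $r\gets f(r)$ for some map $f\colon R\to R$, or the \emph{decrement} of one register. A \emph{configuration} is a vertex together with a natural number for each register. Eve wins a play if no register ever becomes negative.
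\end{definition}

\noindent
Larger register values never hurt Eve. We implement a choice among many options by a binary tree of identity copies. A \emph{sink} is a vertex whose only edge is a loop with the identity copy.

We translate a game with $g$ vertices into an automaton. First subdivide each decrement edge into two halves, and name the vertices by strings of $\ell=O(\log g)$ bits. Adam's part of a letter is one bit. Eve's part is a string of $\ell$ bits and one more bit. If her string names a vertex, then the bit of the owner of that vertex \emph{selects} one of its outgoing edges. The states are
\[
Q=R\ \cup\ \bigl(\{1,\dots,\ell\}\times\{0,1\}\bigr)\ \cup\ \{q_0,\beta,\bot\},\qquad B=\{\beta,\bot\}.
\]
We say that the states $(1,b_1),\dots,(\ell,b_\ell)$ \emph{spell} the vertex named $b_1\dots b_\ell$. The transitions are the following.
\begin{itemize}
\item On every letter, $q_0$ goes to all registers and to the states that spell the initial vertex, and $\bot$ goes to itself.
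\item The state $(l,b)$ goes to $\bot$ if bit $l$ of Eve's string is not $b$. Otherwise, if an edge is selected, it goes to $(l,b')$, where $b'$ is bit $l$ of the name of its target.
\item If a copy is selected, then $f(r)$ goes to $r$ for each $r\in R$. On the first half of a decrement of $r$, the state $r$ goes to $\beta$; on the second half, $\beta$ goes to $r$. On both halves, every other register goes to itself.
\end{itemize}

A budget \emph{encodes} a configuration if it has the register values on $R$, is finite on the states that spell the vertex, and is $\infty$ elsewhere. From such a budget Eve must always name the current vertex, since otherwise a run with a finite budget stays in $\bot$ forever. As long as she does, $\post$ carries out each move of the register game in one or two rounds. The first round takes the initial budget to an encoding of the initial vertex with all registers equal to $K$. We have shown the following.

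\begin{lemma}\label{lem:translate}
A register game with $g$ vertices can be turned, in polynomial time, into an automaton $\A$ with $|R|+O(\log g)$ states and $O(\log g)$ propositions. A budget that encodes a configuration is winning if and only if Eve wins from that configuration. A bound $K$ is sufficient for $\A$ if and only if she wins from the initial vertex with all registers equal to $K$.
\end{lemma}

\subsection{The split operation}

Fix $n\ge3$. Suppose that a game has a register $z$ that is never changed and two working registers $u_0,u_1$. For $0\le M<n!$ and registers $a,b\notin\{u_0,u_1\}$, we want the following instruction:
\[
\Split_M(a,b):\quad\text{Eve picks }t\in\{0,\dots,M\};\quad u_0\gets a-t;\quad u_1\gets b-(M-t).
\]
We implement it by a gadget with $O(n^2)$ vertices. The gadget uses $n$ further registers $\theta_1,\dots,\theta_n$, called \emph{tokens}. They are shared by all gadgets and are not touched by other instructions.

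Tokens are permuted, decremented, and \emph{reset} by $\theta_p\gets z$. Along a play we order them by \emph{age}, in the manner of a latest appearance record~\cite{gh}. The initial order is arbitrary, a permutation of the tokens carries their ages along, and a token that is reset becomes the youngest. Let $\alpha_p$ be the number of tokens older than $\theta_p$, so that $\alpha=(\alpha_1,\dots,\alpha_n)$ is a permutation of $0,\dots,n-1$. The vertices of the game do not store $\alpha$. The gadget runs the following procedure.
\begin{enumerate}
\item Set $u_0\gets a$ and $u_1\gets b$.
\item Sort the tokens by age. Then apply the fixed permutation after which $\alpha$ has exactly $M$ successors in the lexicographic order of permutations.
\item While $\alpha$ is not the last permutation, rearrange the tokens so that $\alpha$ becomes the next one, and let Eve decrement either $u_0$ or $u_1$.
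\end{enumerate}
Both steps 2 and 3 need only comparisons of ages. For sorting we use bubble sort. For the next permutation we use the classical method~\cite[Sec.~7.2.1.2]{knuth}: find the largest $p$ with $\alpha_p<\alpha_{p+1}$, stopping if there is none; find the largest $q$ with $\alpha_p<\alpha_q$; swap the positions $p$ and $q$; and reverse the positions after $p$. Either way, a vertex has to remember only two indices.

Every comparison is \emph{answered by Eve}. If inconsistent answers leave no candidate for $q$, we take $q=p+1$. After each answer, say ``$\theta_p$ is older than $\theta_q$'', Adam may \emph{object}. In that case $\theta_p$ is reset, $\theta_q$ is decremented, and the procedure restarts from step~1.

\begin{lemma}\label{lem:split}
The gadget implements $\Split_M(a,b)$ in the following sense.
\begin{enumerate}
\item[(i)] If $z$ and all tokens start the play with values at least $n-1$, then Eve can ensure the following each time a gadget is entered. For any $t\in\{0,\dots,M\}$ of her choice with $t\le a$ and $M-t\le b$, no register becomes negative in the gadget, and if the play leaves it, then $u_0=a-t$ and $u_1=b-(M-t)$.
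\item[(ii)] From any register values, Adam can ensure that either a register becomes negative, or the play leaves the gadget with $u_0=a-t$ and $u_1=b-(M-t)$ for some $t\in\{0,\dots,M\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A pass through the procedure with true answers and no objection executes the loop exactly $M$ times.

For (i), Eve answers truthfully. In each pass she decrements $u_0$ the first $t$ times and $u_1$ afterwards. It remains to protect the tokens. We claim that $\theta_p\ge\alpha_p$ holds for all $p$ between objections. This is true initially and is preserved by permutations. Consider an objection to the true answer that $\theta_p$ is older than $\theta_q$. Afterwards $\theta_p=z\ge n-1=\alpha_p$. Both $\theta_q$ and $\alpha_q$ drop by one, and $\alpha_q$ was positive. No other entry of $\alpha$ increases. This proves the claim.

For (ii), Adam objects to exactly the false answers. Consider the list of token values from oldest to youngest. Permutations do not change it. In an objection to a false answer, the decremented token is older than the one that is reset, so the list decreases lexicographically. The lexicographic order on $\N^n$ is well founded. Hence, unless a register becomes negative, there are finitely many objections, and the last pass has only true answers.\qed
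\end{proof}

Thus Eve can follow any winning strategy of a game with split instructions, provided that $z$ and the tokens start at $n-1$ or more. If Adam keeps the play in a gadget forever, she wins. Adam can follow any winning strategy of his without a proviso. From now on we use splits as instructions. We write $\Chk(a+b\ge M)$ for an edge $\Split_M(a,b)$ that leads to a sink. Eve wins after such a check if and only if the inequality holds.

Now consider the game that consists of $\Chk(z+z\ge n!-1)$ alone. Its automaton has $n+O(\log n)$ states, and its least sufficient bound is $n!/2$. Given a large $k$, take the largest $n$ for which there are at most $k$ states. Then $n=k-O(\log k)$, so $k!/n!\le k^{O(\log k)}$. Here and below, we add isolated states to get exactly $k$.

\begin{theorem}\label{thm:lower}
For every large $k$ there is a realizable B\"uchi automaton $\A$ with $k$ states and $O(\log k)$ propositions such that $\kappa(\A)\ge k!\,2^{-O(\log^2k)}$.
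\end{theorem}

\subsubsection{Ranks.}
The procedure of Kupferman and Vardi~\cite{kv} bounds ranks and not visits. An \emph{odd ranking} of a strategy assigns a natural number to each pair of a finite play of the strategy and a state reachable on it. Ranks do not increase along runs, they are even on $B$, and the rank of every infinite run is eventually odd. The \emph{rank} of a realizable automaton is the least $r$ such that some strategy has an odd ranking with values at most $r$.

\begin{corollary}\label{cor:ranks}
The largest rank of a realizable B\"uchi word automaton with $k$ states is $k^{(1+o(1))k}$.
\end{corollary}
\begin{proof}
Take a strategy that meets the bound $\kappa(\A)$. To a finite play and a state $q$, assign $2w+1+\chi_B(q)$, where $w$ is the largest cost of a finite run from $q$ on a continuation of the play under the strategy. This is an odd ranking with values at most $2\kappa(\A)+2$, so \cref{thm:upper} gives the upper bound.

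For the lower bound, take the game of \cref{thm:lower} and allow Adam to wait before every move, on a loop with the identity copy. The automaton remains realizable. A strategy with an odd ranking always names the current vertex. If Adam waited forever, each register state would carry an infinite run that stays in it. So he can wait, before every move, until all register states have odd ranks. Apart from waiting, he plays so as to force a run of cost $n!/2$. This run has an odd rank between any two visits to $B$, so its visits have $n!/2$ different even ranks.\qed
\end{proof}

\section{Lower bounds for downset-based algorithms}

A register cannot be incremented, and a winning condition can only bound it from below. With splits, a pair of registers can nevertheless hold an exact number of about $n\log n$ bits.

\subsection{Simulating counter programs}

A \emph{counter program} $P$ with bound $N$ has $c$ counters, initially zero. Its instructions are $X\gets X+1$ and $X\gets X-1$, branching on $X=0$ or on $X=N$, branching by a choice of Eve or of Adam, \emph{accept}, and \emph{reject}. No execution may take a counter outside $\{0,\dots,N\}$. Eve \emph{wins} $P$ if she can avoid \emph{reject}.

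Let $n\ge3$ satisfy $n-1\le N$ and $2N+1<n!$. We build a register game in which $z$ is meant to hold $N$. Following Lipton~\cite{lipton}, we represent a counter $X$ by two registers with values $X^+=X$ and $X^-=N-X$. There is one spare pair $Y^+,Y^-$. To \emph{guess} $Y$, we execute $\Split_N(z,z)$ and copy $u_0,u_1$ to $Y^+,Y^-$. When $z=N$, this lets Eve store any number in $\{0,\dots,N\}$ and nothing else. The program is translated as follows.
\begin{description}
\item[Start.] Adam may choose $\Chk(z+z\ge2N)$. Otherwise Eve guesses $Y$, and Adam may choose $\Chk(Y^-+z\ge2N)$. Otherwise $Y^\pm$ is copied to all counters.
\item[$X\gets X+d$, where $d=\pm1$.] Eve guesses $Y$. Adam may choose
\[
\Chk(Y^++X^-\ge N+d)\qquad\text{or}\qquad\Chk(Y^-+X^+\ge N-d).
\]
Otherwise $Y^\pm$ is copied to $X^\pm$.
\item[Tests.] Eve announces whether $X=0$. Adam either follows the announced branch or checks it, by $\Chk(X^-+z\ge2N)$ if she said yes and by $\Chk(X^++z\ge N+1)$ if she said no. For $X=N$, exchange $X^+$ and $X^-$.
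\item[Other instructions.] A choice is a vertex of its player, \emph{accept} is a sink, and \emph{reject} is $\Chk(z+z\ge2N+1)$.
\end{description}
Call a play \emph{faithful} if all guesses and announcements are correct, that is, $Y=0$ at the start and $Y=X+d$ in an update. A faithful play follows an execution of $P$ until a check is chosen.

\begin{lemma}\label{lem:simulate}
The automaton $\A$ of this game has $n+2c+O(\log(n|P|))$ states and can be built in time polynomial in $n$, $c$, and $|P|$. If all registers start at $N$, then:
\begin{enumerate}
\item[(i)] Eve can play faithfully, with any choices in $P$, so that she loses only by reaching \emph{reject};
\item[(ii)] Adam can play, with any choices in $P$, so that either Eve loses or the play is faithful and carries out the whole execution.
\end{enumerate}
Moreover, $\kappa(\A)=N$ if Eve wins $P$, and $\kappa(\A)=N+1$ otherwise.
\end{lemma}
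\begin{proof}
Each instruction uses $O(n^2)$ vertices. The fixed permutation of a gadget is computed from $M$ in the factorial number system. So \cref{lem:translate} gives the size and the construction time.

Let $z=N$. The first check holds, and the second says that $Y=0$. The two checks of an update say that $Y\ge X+d$ and $Y\le X+d$. The check of a test says that the announcement is true. So, apart from \emph{reject}, a faithful play offers Adam only true inequalities, while the first incorrect guess or announcement offers him a false one. With \cref{lem:split}, this proves (i) and (ii). In particular, $N$ is sufficient if and only if Eve wins $P$.

No smaller bound passes the first check. If all registers start at $N+1$, Eve plays as if they had started at $N$. She then passes the same checks as before, and also the one at \emph{reject}.\qed
\end{proof}

\subsection{Lists and $k$-d trees}

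Lists and $k$-d trees store every maximal element. For $K\le(8k)^k$ the whole box has at most $k^{(1+o(1))k^2}$ vectors. This bounds the size of every antichain and the number of iterations that change the set. Both bounds are attained.

\begin{theorem}\label{thm:lists}
For every large $k$ there is a realizable B\"uchi automaton with $k$ states and $O(\log k)$ propositions such that, for every sufficient $K$, we have $|\maxac{D_K}|\ge k^{(1-o(1))k^2}$. Reaching $D_K$ takes at least $k^{(1-o(1))k^2}$ applications of the operators $\cpre_i$, in whatever order they are applied.
\end{theorem}
\begin{proof}
We combine three games that share $z$ and $n$ registers $y_1,\dots,y_n$.

The first game is $\Chk(z+z\ge n!-1)$, with the $y_j$ as its tokens.

For the second, let $n'=\lceil\sqrt n\rceil$ and $N'=\lfloor n'!/4\rfloor$. Let $c$ be the largest integer such that $M=(N')^c\le n!/2$. Then $c=O(\sqrt n)$ and $M>n!/(2N')=n^{(1-o(1))n}$. Take a counter program with bound $N'$ that runs $c$ nested loops of $N'$ iterations each and then accepts. Translate it as above, using $n'$ new tokens. In the body of the innermost loop, insert a move in which Eve decrements a register $y_j$ of her choice. This move does not affect the simulation. Suppose that all registers other than the $y_j$ start at $N'$. By \cref{lem:simulate}, Eve wins the second game if and only if $y_1+\dots+y_n\ge M$.

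The third game repeats the following forever: Eve picks $j$, the register $y_j$ is decremented, and $z$ is copied to $y_{j+1},\dots,y_n$. The tuple $(y_1,\dots,y_n)$ decreases lexicographically, so Eve always loses. If all registers start at $K$, she can last for $(K+1)^n-1$ repetitions by counting down in base $K+1$.

At the initial vertex, Eve either enters the third game or lets Adam choose between the first two. The automaton has $n+O(\sqrt n)$ states, so we can take $n=k-O(\sqrt k)$. Since $N',M\le n!/2$, its least sufficient bound is $n!/2$.

Let $K\ge n!/2$. For each way of writing $M=y_1+\dots+y_n$, the set $D_K$ contains an encoding of the above starting configuration of the second game. If two of these vectors were below the same element of $D_K$, then the componentwise minimum of the two budgets would be winning. It is not, since its $y_j$ sum to less than $M$. Hence
\[
|\maxac{D_K}|\ge\binom{M+n-1}{n-1}\ge(M/n)^{n-1}=k^{(1-o(1))k^2}.
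\]
Finally, consider an encoding in the box of the start of the third game with all registers equal to $K$. It is not in $D_K$. By \cref{pro:fix}, it is still present after $(K+1)^n-1\ge k^{(1-o(1))k^2}$ applications.\qed
\end{proof}

\subsection{Sharing trees}

Sharing can compress a large antichain, and an algorithm might also settle for a certificate smaller than $D_K$. We address both possibilities. A \emph{diagram} for a downset $S$ is a rooted layered graph with one layer per coordinate, in any fixed order, whose nodes are labeled by values. We require that $S$ be the downward closure of the vectors spelled by the paths from the root to the last layer. Sharing trees~\cite{zampunieris,source} and covering sharing trees~\cite{cst} are diagrams.

\begin{theorem}\label{thm:sharing}
For every large $k$ there is a realizable B\"uchi automaton $\A$ with $k$ states and $O(\log k)$ propositions for which each of the following has size $2^{\Omega(k^2\log k)}$:
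\begin{enumerate}
\item[(i)] every diagram for $D_K$, for every sufficient $K$;
\item[(ii)] every diagram for any certificate for $K=\kappa(\A)$;
\item[(iii)] every controller that meets the bound $\kappa(\A)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $N=\lfloor n!/4\rfloor$. Take the program with counters $X_j$, for $j\in\mathbb{Z}/n\mathbb{Z}$, in which Adam increments each counter to a value of his choice in $\{0,\dots,N\}$ and which then accepts. In its game, replace \emph{accept} as follows. Adam picks a shift $\sigma$, the copy $X^-_{j+\sigma}\gets X^-_j$ is executed for all $j$, and the play reaches a vertex $g_\sigma$. There Adam picks $j$, and the play ends with $\Chk(X^+_j+X^-_{j+\sigma}\ge N)$. This check holds in a faithful play, so $\kappa(\A)=N$. The automaton has $3n+O(\log n)$ states, so $(N+1)^{n/2}=2^{\Omega(k^2\log k)}$.

Let $S$ be a certificate for $N$. Eve can keep the budget in $S$ forever. Let Adam play against her as in \cref{lem:simulate}(ii). We see that, for all $\sigma$ and all $t\in\{0,\dots,N\}^n$, the set $S$ contains a budget $s^{\sigma,t}$ that encodes a configuration at $g_\sigma$ with
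\[
X^+_j=t_j\quad\text{and}\quad X^-_{j+\sigma}=N-t_j\qquad\text{for all }j.
\]
The same is true of $S=D_K$ for $K\ge N$, which contains all budgets of $D_N$.

Consider a diagram for $S$. We choose $\sigma$ by the usual averaging argument for decision diagrams~\cite{bryant}. Cut the diagram at a layer such that exactly $n$ of the $2n$ coordinates $X_j^\pm$ lie at or before it. If $p$ of the $X^+_j$ do, then the cut separates $p^2+(n-p)^2\ge n^2/2$ pairs $(X^+_j,X^-_{j'})$. So there are a shift $\sigma$ and a set $Z$ of at least $n/2$ indices such that the cut separates $X^+_j$ from $X^-_{j+\sigma}$ for every $j\in Z$.

For each $t$ that is zero outside $Z$, choose a path whose vector dominates the vector of $s^{\sigma,t}$. Suppose that the paths for $t\ne t'$ meet in the layer of the cut. Exchanging their suffixes shows that $S$ contains both budgets that follow one of $s^{\sigma,t},s^{\sigma,t'}$ up to the cut and the other one after it. Both encode configurations at $g_\sigma$. For an index $j$ with $t_j\ne t'_j$, the sum $X^+_j+X^-_{j+\sigma}$ is $N+t_j-t'_j$ in one of them and $N+t'_j-t_j$ in the other. So one of them is losing, which contradicts its membership in $S$. The layer thus has at least $(N+1)^{n/2}$ nodes. This proves (i) and (ii).

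For (iii), Adam can likewise lead the controller to a budget $s^{0,t}$ for every $t$. If it were in the same state for $t\ne t'$, then one strategy would win from both budgets, and hence from their minimum. In that minimum, $X^+_j+X^-_j<N$ for some $j$, so it is losing. The controller therefore has at least $(N+1)^n$ states.\qed
\end{proof}

\subsection{The membership problem}

No size bound can cover all data structures, since the pair $(\A,K)$ is itself a short description of $D_K$. We therefore bound the time needed to extract information from it.

\begin{theorem}\label{thm:time}
There is $\varepsilon>0$ such that no deterministic algorithm decides bounded realizability in time $O(2^{\varepsilon k^2\log k})$. This holds even for automata with $O(\log k)$ propositions and under the promise that $\kappa(\A)\in\{K,K+1\}$.
\end{theorem}
\begin{proof}
By the time hierarchy theorem~\cite{hs}, there is a language $L$ that is decidable in time $2^{O(\ell)}$ but not in time $O(2^\ell)$, where $\ell$ is the input length. Every language decidable in time $2^{O(\ell)}$ is decided by an alternating Turing machine in space $O(\ell)$~\cite{cks}. Fix such a machine for $L$, with one tape and with all branches halting. With tape symbols written in binary, it uses at most $\gamma\ell$ bits, for a constant $\gamma$.

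Given a long word $w$ of length $\ell$, let $n$ be least such that $nb\ge\gamma\ell$, where $b=\lfloor\log_2n!\rfloor-2$. Then $n^2\log n=\Theta(\ell)$. The number $N=2^b-1$ satisfies $n-1\le N$ and $2N+1<n!$.

We describe a counter program $P$ with bound $N$. The tape is divided into $n$ blocks of $b$ bits, and each block is stored in a counter. The state of the machine and the position of its head are kept in the control of $P$. To read bit $p$ of a block, $P$ copies the counter to a scratch counter, halves it $p$ times, and tests the parity. To flip the bit, it builds $2^p$ by $p$ doublings and adds or subtracts it. Each of these operations is a simple loop over $O(1)$ scratch counters, and all values stay in $\{0,\dots,N\}$. The program first writes the initial tape for $w$. It then simulates the machine, with Eve resolving existential states and Adam universal ones. So $P$ has $n+O(1)$ counters and size polynomial in $n$, and Eve wins $P$ if and only if $w\in L$.

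By \cref{lem:simulate}, we obtain in polynomial time an automaton with $k=3n+O(\log n)$ states and $O(\log k)$ propositions. Its least sufficient bound is $N$ if $w\in L$, and $N+1$ otherwise. We have $k^2\log k\le\gamma'\ell$ for a constant $\gamma'$. With $\varepsilon=1/\gamma'$, an algorithm as in the statement would decide $L$ in time $O(2^\ell)$.\qed
\end{proof}

Suppose now that we have a representation of $D_{K'}$ for some sufficient $K'$. A bound $K\ge K'$ is sufficient. A bound $K<K'$ is sufficient if and only if $D_{K'}$ contains the vector with $K'-K$ on $q_0$ and $-1$ elsewhere. So a single membership query decides bounded realizability.

\begin{corollary}\label{cor:any}
Consider a deterministic algorithm that, given a realizable automaton, chooses a sufficient bound $K$ and builds any representation of $D_K$, together with a deterministic membership algorithm for that representation. They cannot both run in time $O(2^{\varepsilon k^2\log k})$, even on automata with $O(\log k)$ propositions.
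\end{corollary}

\noindent
The first algorithm need not iterate $\cpre$, so the corollary also covers every way of accelerating the computation of $D_K$.

\subsection{Discussion}

A B\"uchi automaton with $k$ states has an equivalent deterministic parity automaton with at most $2k^kk!$ states and $2k$ priorities~\cite{piterman}. A parity game with $g$ vertices and at most $\log_2g$ priorities can be solved in time polynomial in $g$~\cite{calude}. This gives the last column of the table below, which lists worst-case values for automata with $O(\log k)$ propositions. The middle column assumes a sufficient bound $K\le(8k)^k$. Its upper bounds come from \cref{thm:upper} and the size of the box, and its lower bound on time holds for infinitely many $k$.

\begin{center}
\begin{tabular}{l|c|c}
 & \textbf{Downsets} & \textbf{Determinization}\\
\hline
Least sufficient bound & $k^{(1+o(1))k}$ & --\\
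Maximal vectors, or states & $k^{(1+o(1))k^2}$ & $2^{O(k\log k)}$\\
Iterations that change the set & $k^{(1+o(1))k^2}$ & --\\
Sharing-tree nodes & $2^{\Theta(k^2\log k)}$ & --\\
Controller states & $2^{\Theta(k^2\log k)}$ at $K=\kappa(\A)$ & $2^{O(k\log k)}$\\
Time, with the best data structure & $2^{\Theta(k^2\log k)}$ & $2^{O(k\log k)}$
\end{tabular}
\end{center}

These bounds put the threshold of~\cite{source} in context. An antichain of $m\ge k^k$ vectors, from which size their analysis favors $k$-d trees, requires $K\ge k-2$. By \cref{thm:lists} such antichains can be unavoidable. However, whenever one occurs, determinization solves the whole instance in time polynomial in $m$ and the input size.

The lower bounds apply to algorithms that compute all of $D_K$, that decide a given bound, or that return a certificate or controller for the least bound. They do not exclude choosing a generous $K$ and returning a small certificate. Indeed, for $K=(8k)^k$ a certificate with $2^{O(k\log k)}$ maximal elements always exists. To obtain it, play the strategy of \cref{thm:upper} from the initial budget, and keep for each reachable ranked tree the minimum of the budgets with which it is reached. These vectors generate a certificate because $\post$ commutes with minima.

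\section{Conclusion}

We showed that the counters of downset-based realizability have to reach $k^{(1+o(1))k}$ in the worst case, and never more. At that scale, antichains can be as large as the box up to lower-order terms in the exponent, and no data structure brings the computation of the winning downset down to the cost of determinization.

Two questions remain. First, our hard automata permute their states freely, and it would be useful to know the threshold for the automata produced by translations from linear temporal logic. A much smaller value could help explain the small antichains reported in~\cite{source}. Second, \cref{thm:time} relies on telling $K$ from $K+1$. We do not know whether $\kappa(\A)$ can be approximated within a constant factor in time $2^{O(k\log k)}$.

\begin{thebibliography}{23}

\bibitem{bjw}
Bernet, J., Janin, D., Walukiewicz, I.: Permissive strategies: from parity games to safety games. RAIRO Theor. Informatics Appl. \textbf{36}(3), 261--275 (2002)

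\bibitem{bryant}
Bryant, R.E.: Graph-based algorithms for Boolean function manipulation. IEEE Trans. Computers \textbf{35}(8), 677--691 (1986)

\bibitem{source}
Cadilhac, M., Fl\"ugel, V., P\'erez, G.A., Rao, S.: Data structures for finite downsets of natural vectors: Theory and practice. arXiv:2502.09189 (2025)

\bibitem{bonsai}
Cadilhac, M., P\'erez, G.A.: Acacia-Bonsai: A modern implementation of downset-based LTL realizability. In: TACAS (2). LNCS, vol. 13994, pp. 192--207. Springer (2023)

\bibitem{calude}
Calude, C.S., Jain, S., Khoussainov, B., Li, W., Stephan, F.: Deciding parity games in quasipolynomial time. In: STOC, pp. 252--263. ACM (2017)

\bibitem{cks}
Chandra, A.K., Kozen, D.C., Stockmeyer, L.J.: Alternation. J. ACM \textbf{28}(1), 114--133 (1981)

\bibitem{cst}
Delzanno, G., Raskin, J.F., Van Begin, L.: Covering sharing trees: a compact data structure for parameterized verification. Int. J. Softw. Tools Technol. Transf. \textbf{5}(2--3), 268--297 (2004)

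\bibitem{ehlers}
Ehlers, R.: Symbolic bounded synthesis. Formal Methods Syst. Des. \textbf{40}(2), 232--262 (2012)

\bibitem{fjr}
Filiot, E., Jin, N., Raskin, J.F.: Antichains and compositional algorithms for LTL synthesis. Formal Methods Syst. Des. \textbf{39}(3), 261--296 (2011)

\bibitem{gh}
Gurevich, Y., Harrington, L.: Trees, automata, and games. In: STOC, pp. 60--65. ACM (1982)

\bibitem{hs}
Hartmanis, J., Stearns, R.E.: On the computational complexity of algorithms. Trans. Amer. Math. Soc. \textbf{117}, 285--306 (1965)

\bibitem{jurdzinski}
Jurdzi\'nski, M.: Small progress measures for solving parity games. In: STACS. LNCS, vol. 1770, pp. 290--301. Springer (2000)

\bibitem{knuth}
Knuth, D.E.: The Art of Computer Programming, vol. 4A. Addison-Wesley (2011)

\bibitem{kp}
Kupferman, O., Piterman, N.: Lower bounds on witnesses for nonemptiness of universal co-B\"uchi automata. In: FoSSaCS. LNCS, vol. 5504. Springer (2009)

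\bibitem{kv}
Kupferman, O., Vardi, M.Y.: Safraless decision procedures. In: FOCS. IEEE (2005)

\bibitem{lipton}
Lipton, R.J.: The reachability problem requires exponential space. Tech. Rep. 62, Yale University (1976)

\bibitem{piterman}
Piterman, N.: From nondeterministic B\"uchi and Streett automata to deterministic parity automata. Log. Methods Comput. Sci. \textbf{3}(3) (2007)

\bibitem{safra}
Safra, S.: On the complexity of $\omega$-automata. In: FOCS, pp. 319--327. IEEE (1988)

\bibitem{schewe}
Schewe, S.: Tighter bounds for the determinisation of B\"uchi automata. In: FoSSaCS. LNCS, vol. 5504. Springer (2009)

\bibitem{sf}
Schewe, S., Finkbeiner, B.: Bounded synthesis. In: ATVA. LNCS, vol. 4762, pp. 474--488. Springer (2007)

\bibitem{sv}
Schewe, S., Varghese, T.: Determinising parity automata. In: MFCS. Springer (2014), arXiv:1401.5394

\bibitem{wz}
Weinert, A., Zimmermann, M.: Easy to win, hard to master: Optimal strategies in parity games with costs. Log. Methods Comput. Sci. \textbf{13}(3) (2017)

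\bibitem{zampunieris}
Zampuni\'eris, D.: The Sharing Tree Data Structure, Theory and Applications in Formal Verification. Ph.D. thesis, University of Namur (1997)

\end{thebibliography}

\end{document}
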